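\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\usepackage[margin=1.15in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bH}{\bm{H}}
\newcommand{\hH}{\hat{\bm{H}}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\V}{\bm{V}}
\newcommand{\X}{\bm{X}}
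\newcommand{\Y}{\bm{Y}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\dn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Selection-optimal Sampling for Rare-events Data with Nearly Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massive data with rare events are often reduced by keeping the ones and subsampling the zeros. For sparse models, Wang, Wang, Zhang and Zhang (2026) established oracle properties of subsample adaptive lasso estimators and found the sampling function that is best for prediction when the number of active variables is fixed. We strengthen these results for logistic regression with general sub-Gaussian covariates. With $N_1$ expected ones, $p$ variables and $s$ active variables, we first construct a polynomial-time estimator that has the oracle properties when $s\log p\,\log^2N_1=o(N_1)$ and the signals exceed a constant multiple of $\sqrt{\log p/N_1}$. This signal strength is necessary, and without bias correction asymptotic normality can fail once $s\gg\sqrt{N_1}$. We then obtain the exact first-order prediction error for diverging $s$. Finally, we determine the minimax exponent of the probability of selecting a wrong model, including its constant, and characterize the scale-invariant sampling function that maximizes it.
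\end{abstract}

\section{Introduction}\label{sec:intro}

In rare-events data, such as disease registries and click logs, the zeros outnumber the ones by orders of magnitude. The information in such data is governed by the expected number of ones, $N_1$ \citep{wang2020}. It is therefore common to retain every one and only a random portion of the zeros \citep{fithian2014,wang2021}. When just $s_N$ out of $p_N$ covariates matter, the subsample must also serve to identify them.

\citet{source} combined these two tasks. Their Theorems 1 and 3 give selection consistency and asymptotic normality, known as the oracle properties, for the adaptive lasso \citep{zou2006} based on inverse probability weighting (IPW) or on the maximum sampled conditional likelihood (MSCL). Their Theorem 2 gives a scale-invariant sampling function, called P-optimal, that minimizes the prediction error. Three issues remain. The oracle properties rest on an assumed pilot estimator and, for pilots of ordinary accuracy, exclude models with many weak signals. The prediction result needs a fixed $s_N$. And selection consistency alone does not show which sampling function is best for selection. The last two issues are listed there as directions for further research.

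The first issue is present even without rare events. For logistic regression with general designs, the selection results of \citet{loh2017} and \citet{lee2024} need a sample size of order at least $s_N^3\log p_N$, whereas $s_N\log p_N$ can suffice for Gaussian designs \citep{neykov2016}. Even if the active set is known, the likelihood estimator can be too biased for inference unless the sample size exceeds $s_N^2$ \citep{portnoy1988}. The jackknife lowers this requirement to about $s_N^{3/2}$ \citep{lin2024}. Higher-order corrections reach nearly linear dimension for smooth functionals \citep{chang2026}, but selection calls for a correction that is accurate over exponentially many candidate models at once. Recent work on sampling imbalanced data in growing dimension \citep{fu2026} concerns unpenalized estimation under a label budget.

For the logistic model, this paper makes the following contributions.
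\begin{itemize}
\item We prove the oracle properties for a bias-corrected estimator when $s_N\log p_N\log^2N_1=o(N_1)$ and the signals have the smallest possible order, $\sqrt{\log p_N/N_1}$. No assumption on a pilot estimator and no incoherence condition is needed (Theorem~\ref{thm:oracle} and Proposition~\ref{prop:limits}).
\item We remove the restriction to fixed $s_N$ from P-optimality, for both the new estimator and the original adaptive lasso (Theorem~\ref{thm:pred}).
\item We find the exact minimax exponent of the selection error as a function of the sampling probabilities, for correlated designs, and attain it in polynomial time (Theorem~\ref{thm:exp}).
\item We characterize the sampling function that is optimal for selection. In general it differs from the A-, L- and P-optimal functions (Proposition~\ref{prop:sopt}).
\end{itemize}

Several ingredients come from earlier work. Estimating the terms of a Taylor expansion on independent parts of the data follows \citet{kolt2023} and \citet{chang2026}, and computing them recursively over ordered data is in the spirit of \citet{kong2018}. We also use a quadratic surrogate with a Hessian from a small block \citep{jordan2019}, multi-stage convex relaxation \citep{zhang2013}, and a debiasing program of the type in \citet{zz2014} and \citet{javanmard2014}. The main new tool is a clipped recursion whose error has sub-Gaussian moments up to order $s_N\log p_N$ (Lemma~\ref{lem:key}). This is what allows the correction to depend on a selected model.

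Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} treats the oracle properties and prediction, and Section~\ref{sec:sel} treats the selection error. Section~\ref{sec:conc} records the limitations. All proofs are in the appendix.

\section{Background and model setup}\label{sec:model}

The full data are $N$ independent copies of $(\x,y)$, with $\x\in\mathbb{R}^{p_N}$ and
\[
p(\x):=\Pr(y=1\mid\x)=\sigma(\z\tp\bt_\rt),\qquad \sigma(u)=\frac{e^u}{1+e^u},\qquad \z=(1,\x\tp)\tp .
\]
Here $\bt_\rt=(\alpha_\rt,\bb_\rt\tp)\tp$ is indexed by $0,\dots,p_N$, and the whole model may change with $N$. Put $\bar p=\E p(\x)$ and suppose that $N_1=N\bar p\to\infty$. Rare events correspond to $\bar p\to0$, which may occur at any rate. We write $\E_1$ for expectation given $y=1$, so that $\E_1f(\x)=\E\{p(\x)f(\x)\}/\bar p$. Each covariate is measured in units of its root mean square among the ones; Remark~\ref{rm:scale} covers unknown units.

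The subscript $(S)$ extracts the subvector or principal submatrix indexed by $S$. The norm $\|\cdot\|$ is Euclidean, $\z^{\otimes2}=\z\z\tp$, and $\rightsquigarrow$ denotes convergence in distribution. The active set, its size and the signal strength are
\[
\cA=\{0\}\cup\{j\ge1:\theta_{\rt(j)}\ne0\},\qquad s_N=|\cA|,\qquad b_N=\min_{j\in\cA\setminus\{0\}}|\theta_{\rt(j)}| .
\]

All ones are kept, and each zero is kept independently with a known probability $\pi(\x)\in(0,1]$. In the notation of \citet{source}, $\pi=\rho\varphi$. \emph{We condition throughout on the subsample size $m$.} The sampled observations are then independent and identically distributed. Let $n$ be the conditional expectation of the number of ones. Since $n/N_1=m/\E m\to1$ in probability, Theorems~\ref{thm:oracle} and~\ref{thm:pred} also hold unconditionally with $N_1$ in place of $n$.

Both estimation criteria use a loss of the form
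\[
\ell(\bt)=w\{\log(1+e^{\z\tp\bt+l})-y\z\tp\bt\}.
\]
For IPW, $w=y+(1-y)/\pi(\x)$ and $l=0$. For MSCL, $w=1$ and $l=-\log\pi(\x)$; in that case $\sigma(\z\tp\bt_\rt+l)$ is the conditional probability of a one within the subsample. With $p=p(\x)$ and $\chi=1-p+p/\pi$, the normalized Hessians and score variances are
\begin{align*}
\text{IPW:}&\quad \bH=\E_1\{(1-p)\z^{\otimes2}\},\qquad \bS=\E_1\{(1-p)\chi\z^{\otimes2}\},\\
\text{MSCL:}&\quad \bH=\bS=\E_1\{(1-p)\chi^{-1}\z^{\otimes2}\}.
\end{align*}
Let $\V=\bH_{(\cA)}^{-1}\bS_{(\cA)}\bH_{(\cA)}^{-1}$. For the two criteria, this is the variance in Theorems 1 and 3 of \citet{source}, written before the limit $\alpha_\rt\to-\infty$ is taken.

\section{Nonuniform sampling with bias-corrected variable selection}\label{sec:main}

Let $d\ge s_N$ be an integer chosen by the user, and let $\cC=\{\bu:\|\bu\|_1\le10\sqrt d\|\bu\|\}$.

\begin{assumption}\label{asm:design}
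For a constant $\kappa\ge1$:
(a) $(\E_1|\z\tp\bu|^k)^{1/k}\le\kappa\sqrt k\|\bu\|$ for all $k\ge1$ and all $\bu$ with at most $d$ nonzero entries;
(b) $\bu\tp\bH\bu\ge\|\bu\|^2/\kappa$ on $\cC$;
(c) for IPW only, $p(\x)\le\kappa\pi(\x)$ almost surely.
\end{assumption}

\begin{assumption}\label{asm:dim}
A sequence $L\ge\log(p_N+1)$ satisfies $L\to\infty$ and $dL\log^2n=o(n)$.
\end{assumption}

Assumption~\ref{asm:design} permits dependent and unbounded covariates with an unknown distribution. Part (c) keeps the weighted residuals bounded. If $p_N\to\infty$, the natural choice in Assumption~\ref{asm:dim} is $L=\log(p_N+1)$. The bound $d$ does not enter the signal requirement below, so it can be chosen generously.

We now construct the estimator. For constants $C_1$ and $C_2$, set
\[
K=\lceil\log_2n\rceil,\quad \tau=(dL/n)^{1/4},\quad \lambda=C_1\sqrt{L/n},\quad \mu=C_2\lambda,\quad \omega_k=2^{-k}k^{-2}.
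\]
Divide the subsample into blocks $-1,0,1,\dots,K$, each of size $m'=\lfloor m/(K+2)\rfloor$. Let $n'=nm'/m$, let $\MM_if$ be the sum of $f$ over block $i$ divided by $n'$, and let $\MM_*=K^{-1}\sum_{i=1}^K\MM_i$.

Block $-1$ supplies a pilot $\tilde\bt$. With $\tilde\eta=\z\tp\tilde\bt+l$, define
\[
c_0=w\{y-\sigma(\tilde\eta)\},\qquad c_j=w\sigma^{(j)}(\tilde\eta)/j!\quad(j\ge1),\qquad \hH=\MM_0(c_1\z^{\otimes2}).
\]
For an index set $S$, let $\Q_S$ be $\hH_{(S)}^{-1}$ padded with zeros. Write $[u]_k$ for the number $u$ truncated to $[-\omega_k/14,\omega_k/14]$.

Given $S$, we attach vectors $\hat\bg_I$ and $\hat\bv_I$ to each nonempty interval $I\subseteq\{1,\dots,K\}$, by induction on its length. In every case $\hat\bv_I$ is the projection of $\Q_S\hat\bg_I$ onto the centered Euclidean ball of radius $\tau\omega_{|I|}$. For a singleton, $\hat\bg_{\{i\}}=\MM_i(c_0\z)$. If $|I|\ge2$, $i=\max I$ and $J=I\setminus\{i\}$, then
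\begin{equation}\label{eq:rec}
\hat\bg_I=\hH\hat\bv_J-\MM_i(U_J\z),\qquad
U_J=\sum_{j=1}^{|J|}c_j\sum_{J_1,\dots,J_j}\prod_{h=1}^j[\z\tp\hat\bv_{J_h}]_{|J_h|}.
\end{equation}
The inner sum runs over all ways to cut $J$, from left to right, into $j$ nonempty intervals. Finally, put
\begin{equation}\label{eq:Y}
\Y(S)=\hH\tilde\bt+\MM_*(c_0\z)+\sum_{k=2}^K\hat\bg_{\{1,\dots,k\}}.
\end{equation}
The first two terms of \eqref{eq:Y} correspond to a Newton step. The others estimate the higher-order terms of a series solution to the population score equation. The vectors in each product in \eqref{eq:rec} come from disjoint blocks, so no estimation error is multiplied by itself. As a result, $\Y(S)$ behaves like $\hH\bt_\rt$ plus the score at the true parameter.

\begin{algorithm}[ht]
\caption{Bias-corrected multi-stage lasso}\label{alg}
\begin{algorithmic}[1]
\STATE Minimize $\MM_{-1}\ell(\bt)+\sqrt K\lambda\|\bb\|_1$. Keep the intercept and the $d-1$ slopes that are largest in absolute value. Call the result $\tilde\bt$, and let $S_0$ be its support together with $0$.
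\STATE Start from $T=S_0$ and repeat the following $K$ times. Find a minimizer $\check\bt$ of
\[
\tfrac12\bt\tp\hH\bt-\bt\tp\Y(T\cup S_0)+\lambda\|\bt_{(T^c)}\|_1,
\]
and replace $T$ by $\{0\}\cup\{j:|\check\theta_{(j)}|>\mu\}$.
\STATE Return $\hat\cA=T$ and $\hat\bt=\Q_T\Y(T\cup S_0)$.
\end{algorithmic}
\end{algorithm}

If a required minimizer or inverse does not exist, the output may be arbitrary. Conditioning on the first piece $J_1$ gives a recursion for the sums in \eqref{eq:rec} that costs $O(K^3)$ operations per observation, once the inner products are available. Algorithm~\ref{alg} therefore consists of $K+1$ lasso problems and polynomially many further operations on the subsample.

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{asm:design} and~\ref{asm:dim} hold, and let $C_1$ and $C_2$ exceed thresholds that depend only on $\kappa$. If
\[
b_N\ge2C_1C_2\sqrt{L/n},
\]
then the output of Algorithm~\ref{alg}, under either criterion, satisfies the following.
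\begin{enumerate}
\item Selection consistency: $\Pr(\hat\cA=\cA)\to1$.
\item Asymptotic normality: for every sequence of unit vectors $\be_N\in\mathbb{R}^{s_N}$,
\[
\sqrt n\,\be_N\tp\V^{-1/2}(\hat\bt_{(\cA)}-\bt_{\rt(\cA)})\rightsquigarrow\mathbb{N}(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption 4 of \citet{source} implies $b_N(r_Nb_N)^\gamma\gg\sqrt{s_N\log p_N/N_1}$, where $1/r_N$ bounds the pilot on the inactive variables and $\gamma$ is the power in the adaptive weights. If $r_N\le\sqrt{N_1}$ and $b_N\asymp\sqrt{\log p_N/N_1}$, this allows only $s_N\ll(\log p_N)^\gamma$. At the same signal strength, Theorem~\ref{thm:oracle} allows $s_N\ll N_1/(\log p_N\log^2N_1)$.
\end{remark}

\begin{remark}\label{rm:scale}
The root mean squares of the covariates among the ones can be estimated from one extra block. By Lemma~\ref{lem:bern}, all relative errors are $o(1)$ outside an event of probability $O(e^{-dL})$. The proofs use the cone $\cC$ only with $8$ in place of $10$, so they apply conditionally on that block. With this standardization, the selected model and the fitted probabilities are exactly invariant to rescaling the covariates.
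\end{remark}

\subsection{Limits on signal strength and on uncorrected estimators}

The estimators of \citet{source} minimize the sum of $\ell(\bt)$ over the subsample plus the penalty
\begin{equation}\label{eq:alasso}
\lambda_N\sum_{j\ge1}|\beta_{(j)}|/|\hat\beta_{\mathrm{pl}(j)}|^\gamma,
\end{equation}
where $\hat\bb_{\mathrm{pl}}$ is a pilot estimator. The next result shows that the signal condition of Theorem~\ref{thm:oracle} has the right order, and that the bias correction is needed.

\begin{proposition}\label{prop:limits}
Let $\pi\equiv1$, so that the full data are used and $n=N_1$.
\begin{enumerate}
\item Suppose that Assumptions~\ref{asm:design} and~\ref{asm:dim} hold and $|\cA^c|\to\infty$. For each $j\notin\cA$, form a model by changing $\theta_{\rt(j)}$ to $c\sqrt{\log|\cA^c|/n}$. If $c=c(\kappa)>0$ is small, then for large $n$ every selector fails with probability at least $1/2$ in one of these models.
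\item Let $N=\lceil\exp(n^{1/4})\rceil$ and $\sqrt n\ll p_N\le n^{0.7}$. Let $\x$ be uniform on $\{-1,1\}^{p_N}$ given $y=0$, and let every slope equal $n^{-1/2}\log n$. Theorem~\ref{thm:oracle} applies to this model. However, both the maximum likelihood estimator and the adaptive lasso with $\hat\bb_{\mathrm{pl}}=\bb_\rt$, $\gamma=1$ and $\lambda_N=1/n$ satisfy
\[
\hat\alpha-\alpha_\rt=-\frac{p_N}{2n}\{1+o_P(1)\}.
\]
In particular, $\sqrt n(\hat\alpha-\alpha_\rt)\to-\infty$ in probability.
\end{enumerate}
\end{proposition}

Part 2 is a rare-events version of the phenomenon found by \citet{portnoy1988}. The example meets the conditions of Theorems 1 and 3 of \citet{source} if their derivative bounds are read entrywise at the true parameter. Under that reading, and with the intercept counted as active as in their Section 3.1, their normality statements require a further restriction on $s_N$.

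\subsection{P-optimal function for a diverging active set}

The prediction error of an estimator is $\mathrm{MSPE}(\hat\bt)=\E_{\x}\{\sigma(\z\tp\hat\bt)-p(\x)\}^2$, where $\x$ is a new covariate vector. Let $\bO=\bar p^{-2}\E\{p^2(1-p)^2\z_{(\cA)}^{\otimes2}\}$. Call $\pi$ \emph{admissible} if $p/\kappa\le\pi\le1$, and write $\langle u\rangle=\min[1,\max\{p(\x)/\kappa,u\}]$.

\begin{theorem}\label{thm:pred}
Let Assumptions~\ref{asm:design} and~\ref{asm:dim} hold, with $\E p^3(\x)\le\kappa\bar p^3$ and $s_N\to\infty$. Under either criterion, let $\hat\bt$ be
\begin{enumerate}
\item[(a)] the estimator of Theorem~\ref{thm:oracle}, under the conditions stated there; or
\item[(b)] the adaptive lasso with penalty \eqref{eq:alasso}, provided that it is selection consistent and $\lambda_N\max_{j\in\cA\setminus\{0\}}|\hat\beta_{\mathrm{pl}(j)}|^{-\gamma}=o_P(\sqrt n)$.
\end{enumerate}
Then
\[
\frac{n\,\mathrm{MSPE}(\hat\bt)}{\bar p^2\tr(\bO\V)}\to1\quad\text{in probability}.
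\]
For IPW and any $\nu>0$, the function
\begin{equation}\label{eq:popt}
\pi_{\mathrm P}(\x)=\big\langle\nu\,p(\x)\|\bO^{1/2}\bH_{(\cA)}^{-1}\z_{(\cA)}\|\big\rangle
\end{equation}
minimizes $\tr(\bO\V)$ among admissible functions that retain no more zeros on average.
\end{theorem}

Apart from the truncation, \eqref{eq:popt} is the P-optimal function of \citet{source}. For fixed $s_N$ it minimizes the mean of a limiting distribution. Theorem~\ref{thm:pred} shows that for diverging $s_N$ it minimizes the realized prediction error to first order.

\section{Selection error and the S-optimal function}\label{sec:sel}

To compare sampling functions for selection, we ask how quickly the probability of a wrong model can vanish. We consider an unknown set of weak variables added to a \emph{reference model} with parameter $\bt_\circ$ and active set $\cA_\circ$. In this section $p(\x)$, $n$, $\E_1$ and the units of measurement refer to that model, and $\bH=\bH(\pi)$ is its MSCL Hessian. We assume that $\x$ has finite exponential moments of every order.

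Given an integer $s\le p_N+1$, a level $b>0$ and a constant $R_0$, let $\cP$ be the class of logistic models such that
\[
s_N\le s,\qquad b_N\ge b,\qquad \|\bt_\rt-\bt_\circ\|_\infty\le R_0b,
\]
and the sampled covariates have the same distribution as in the reference model. Each such $\bt_\rt$ is realized by a suitable population distribution of $\x$, which is a nuisance parameter. Define
\begin{equation}\label{eq:Psi}
\Psi(\pi)=\max\big\{(\bH_{(S)}^{-1})_{jj}:\ j\notin\cA_\circ,\ \{0,j\}\subseteq S,\ |S|\le s\big\}.
\end{equation}
This is the largest asymptotic variance of a weak coefficient in any model of size at most $s$.

Our selector adds one step to Algorithm~\ref{alg}. Put $t=nb^2$, and run the algorithm with MSCL, $d=s$ and $L=\max\{\sqrt{t\log(p_N+1)},\,t/\sqrt s\}$. With the final set $T$, compute
\begin{gather}
\bu_j\in\arg\min_{\bu}\big\{\tfrac12\bu\tp\hH\bu-u_{(j)}+s^{-1/4}\|\bu_{(T^c)}\|_1\big\},\qquad j=1,\dots,p_N,\label{eq:node}\\
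\hat\cA_{\mathrm S}=\{0\}\cup\{j:|\bu_j\tp\Y(T\cup S_0)|>b/2\}.\notag
\end{gather}
This selector uses neither $\bt_\circ$ nor the covariate distribution.

\begin{theorem}\label{thm:exp}
Let the reference model satisfy Assumption~\ref{asm:design} for MSCL with $d=s$. Suppose that $|\cA_\circ|=o(s)$ and
\[
\min_{j\in\cA_\circ\setminus\{0\}}\frac{|\theta_{\circ(j)}|}{b}\to\infty,\qquad \frac{nb^2}{\log p_N}\to\infty,\qquad sb^2\log^2n\to0 .
\]
If $R_0$, $C_1$ and $C_2$ are sufficiently large constants, then
\[
\inf_{\hat\cA}\sup_{\cP}\Pr(\hat\cA\ne\cA)=\exp\Big[-\{1+o(1)\}\frac{nb^2}{8\Psi(\pi)}\Big],
\]
where the infimum is over all selectors based on the subsample. The selector $\hat\cA_{\mathrm S}$ attains this exponent.
\end{theorem}

The lower bound applies to every selector, with no unbiasedness or computational restriction. Since $n/N_1\to1$ whatever $\pi$ is, the best sampling function for selection minimizes $\Psi$. We call this criterion \emph{S-optimality}. In arbitrary units, the entries maximized in \eqref{eq:Psi} are $\E_1(x_{(j)}^2)(\bH_{(S)}^{-1})_{jj}$, so the criterion is scale-invariant. Let $o(\x)=e^{\z\tp\bt_\circ}$ denote the odds.

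\begin{proposition}\label{prop:sopt}
Consider a reference model as in Theorem~\ref{thm:exp}.
\begin{enumerate}
\item For each $\nu>0$, the functional $\Psi(\pi)+\nu^{-2}\E\{(1-p)\pi\}/\bar p$ has an admissible minimizer. Such a minimizer is S-optimal among admissible functions that retain no more zeros on average. An admissible $\pi$ is a minimizer if and only if, almost surely,
\begin{equation}\label{eq:sopt}
\pi(\x)=\big\langle o(\x)\{\nu g(\x)-1\}\big\rangle,\qquad
g(\x)=\Big[\sum_{S,j}\varsigma_{S,j}\big\{\bH_{(S)}(\pi)^{-1}\z_{(S)}\big\}_{(j)}^2\Big]^{1/2},
\end{equation}
for some probability weights $\varsigma_{S,j}$ on the pairs that attain $\Psi(\pi)$.
\item Suppose that the variables outside $\cA_\circ$ are centered, mutually independent, and independent of $\z_{(\cA_\circ)}$, and that $\E_1p(\x)\to0$. Fix $c>0$. Every $\pi$ that retains at most $N_1/c$ zeros on average has $\Psi(\pi)\ge1+c-o(1)$. The function $\pi(\x)=\min\{1,o(\x)/c\}$ meets this budget and has $\Psi(\pi)\to1+c$.
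\end{enumerate}
\end{proposition}

\begin{remark}
In part 2, the best exponent with $N_1/c$ zeros is $N_1b^2/\{8(1+c)\}$. It is attained by the rare-events form of local case-control sampling \citep{fithian2014}. For any function of $\z_{(\cA_\circ)}$, the proof gives $1/\Psi(\pi)=\E_1\{\pi/(\pi+o)\}$. By strict concavity, a function with the same budget has a smaller exponent whenever $\pi/o$ has a nondegenerate limiting distribution among the ones. The leverage factors in the A-, L- and P-optimal functions of a fixed reference model therefore harm selection in this setting, unless they are constant.
\end{remark}

\section{Conclusion and limitations}\label{sec:conc}

A subsample of rare-events data supports exact selection and oracle inference at the smallest order of signal strength, with a number of active variables that is nearly linear in $N_1$. P-optimality remains valid over this range, while selection has its own optimal sampling function. The results have the following limitations.
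\begin{itemize}
\item We treat linear predictors, whereas \citet{source} allow smooth nonlinear ones. Also, Assumption~\ref{asm:design}(a) does not follow from bounded entries when $d$ grows.
\item If $\|\bb_\rt\|$ is bounded, signals of the necessary order force $s_N\log p_N=O(N_1)$. We do not know whether the extra factor $\log^2N_1$ can be removed. Theorem~\ref{thm:exp} does not give the sharp constant at the boundary $nb^2\asymp\log p_N$.
\item The lower bound in Theorem~\ref{thm:exp} is for independent sampling of zeros, conditional on the subsample size. It does not cover the use of full-data summaries, or the information gained by comparing $m$ with $N$.
\item The optimal functions involve unknown quantities, and we have not studied the effect of estimating them. The constants are not optimized, and no numerical comparison is made.
\end{itemize}

\appendix
\section{Details of mathematical proofs}

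\subsection{Notation and preliminary lemmas}

All statements are for large $n$. The constants $C$ and $c$ may depend on $\kappa,C_1,C_2,R_0$, except that those in Lemma~\ref{lem:bern} depend on $\kappa$ alone. Put $\epsilon=\sqrt{KdL/n}$. Assumption~\ref{asm:dim} gives
\begin{equation}\label{eq:rates}
Kn'/n\to1,\qquad \tau\sqrt K\to0,\qquad \epsilon=o(\tau),\qquad \tau\epsilon=o(\lambda\sqrt d).
\end{equation}
Call a vector \emph{sparse} if it has at most $3d$ nonzero entries. Define
\[
|\bg|_*=\max_{|D|\le3d}\|\bg_{(D)}\|,\qquad \cN(\bu)=\|\bu\|+\|\bu\|_1/\sqrt d .
\]
Sorting the entries of $\bu$ by magnitude and grouping them $d$ at a time writes $\bu$ as a sum of $d$-sparse vectors whose norms add up to at most $\cN(\bu)$. Bounds for sparse unit vectors therefore extend to all $\bu$ with the factor $\cN(\bu)$. In particular, $|\bu\tp\bg|\le|\bg|_*\cN(\bu)$.

For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. A \emph{net argument} combines the bound $\Pr(|X|>e\|X\|_q)\le e^{-q}$ with a union bound over supports and over nets of unit spheres. In $\mathbb{R}^k$ we use a $1/2$-net of size at most $5^k$ for vectors, and a $1/4$-net of size at most $9^k$ for bilinear forms.

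Let $\MM f=\E(\MM_if)$ for a fixed function $f$. Write
\[
\eta=\z\tp\bt_\rt+l,\quad \bd=\bt_\rt-\tilde\bt,\quad \Delta=\z\tp\bd,\quad \phi=w\sigma'(\eta),\quad \bxi=\MM_*[w\{y-\sigma(\eta)\}\z].
\]
Under both criteria, $\MM\{wyg(\x)\}=\MM\{w\sigma(\eta)g(\x)\}=\E_1g$. We often use $\sigma'\le\sigma$ and the fact that $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz.

For IPW we make one modification in the analysis of blocks $0,\dots,K$. Given $\tilde\bt$, we set $w=0$ on $\{\x:\sigma(\tilde\eta)>e\kappa\pi(\x)\}$. On that set $|\Delta|>1$ and $\pi\le pe^{|\Delta|}$. If $\|\bd\|\le C\epsilon$, the expected number of sampled points in the set is at most
\[
2n\E_1\{e^{|\Delta|}1(|\Delta|>1)\}\le Cne^{-c/\epsilon^2}\to0 .
\]
With probability tending to one, the modification thus changes neither the output nor $\bxi$. The score remains centered because the set depends on $\x$ only. No modification is made for MSCL.

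The envelope $a=w\{y+\sigma(\eta)+\sigma(\tilde\eta)\}$ now satisfies
\begin{equation}\label{eq:env}
a\le C,\qquad \MM\{ag(\x)\}\le3\E_1(e^{|\Delta|}g)\quad\text{for }g\ge0 .
\end{equation}
For real $u$ and complex $\zeta$ with $|\zeta|\le1$, we have $|1+e^{u+\zeta}|\ge(1+e^{u+\mathrm{Re}\,\zeta})\cos1$. Hence $|\sigma(u+\zeta)|\le6\sigma(u)$, and Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\sigma^{(j)}(u)|/j!\le6\sigma(u),\qquad |c_j|\le6a\quad\text{for all }j\ge0.
\end{equation}

\begin{lemma}\label{lem:bern}
Fix $\tilde\bt$ with $\bd$ sparse and $\|\bd\|\le1$; the choice $\tilde\bt=\bt_\rt$ is allowed. Suppose that $|f|\le ag(\x)$ and $(\E_1g^k)^{1/k}\le Bk$ for all $k\ge1$. Then $\MM|f|^k\le k!(CB)^k$ for integers $k\ge2$. Moreover, for $2\le q\le n'$,
\[
\|(\MM_i-\MM)f\|_q\le CB\sqrt{q/n'},\qquad \|(\MM_*-\MM)f\|_q\le CB\sqrt{q/n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:env} and the Cauchy--Schwarz inequality, $\MM|f|^k\le C^k(2kB)^k$, which gives the first claim. Bernstein's inequality \citep[Theorem 2.10]{blm} implies the following: if independent variables satisfy $\sum_i\E|X_i|^k\le k!\,vB^k$ for all $k\ge2$, then their centered sum exceeds $CB(\sqrt{vx}+x)$ in absolute value with probability at most $2e^{-x}$. Apply it with $v=n'$ or $v=Kn'$, and integrate the tail.
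\end{proof}

\begin{lemma}\label{lem:pilot}
Let $\tilde\bH=\MM(c_1\z^{\otimes2})$. With probability at least $1-Ce^{-dL}$, we have $\|\bd\|\le C\epsilon$ and
\[
|\bu\tp(\hH-\tilde\bH)\bv|+|\bu\tp(\tilde\bH-\bH)\bv|\le C\epsilon\,\cN(\bu)\cN(\bv)\quad\text{for all }\bu,\bv .
\]
On this event, $\bu\tp\hH\bu\ge\|\bu\|^2/(2\kappa)$ on $\cC$, and $\|\Q_S\bg\|\le2\kappa|\bg|_*$ when $|S|\le3d$.
\end{lemma}

\begin{proof}
We use the truncation argument for restricted strong convexity of \citet{negahban2012}. Let $D(\bv)=\MM_{-1}\{\ell(\bt_\rt+\bv)-\ell(\bt_\rt)-\bv\tp\nabla\ell(\bt_\rt)\}$. For fixed $R\ge1$, the integral form of Taylor's formula gives
\[
D(\bv)\ge\tfrac12e^{-R\|\bv\|}\,\MM_{-1}\big[\phi\min\{(\z\tp\bv)^2,R^2\|\bv\|^2\}\big].
\]
For a unit vector $\bu\in\cC$, put $f_{\bu}=\phi\min\{(\z\tp\bu)^2,R^2\}$. The fourth-moment bound gives $\MM f_{\bu}\ge\bu\tp\bH\bu-C/R^2$.

Let $Z=\sup_{\bu}|(\MM_{-1}-\MM)f_{\bu}|$. Each $f_{\bu}$ is a $2R$-Lipschitz function of $\phi\z\tp\bu$ that vanishes at zero. Symmetrization with random signs $\varepsilon$, the contraction principle, and Lemma~\ref{lem:bern} with $q=L$ give
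\[
\E Z\le CR\sqrt d\,\E\|\MM_{-1}(\varepsilon\phi\z)\|_\infty\le CR\epsilon .
\]
By Bousquet's inequality \citep[Theorem 12.5]{blm}, a supremum of centered i.i.d.\ sums, with summands bounded by $B$ and variances of the sums at most $v$, exceeds twice its mean by more than $C(\sqrt{vx}+Bx)$ with probability at most $e^{-x}$. For $n'Z$ we take $B=CR^2$, $v=CR^4n'$ and $x=dL$. Thus, with probability at least $1-e^{-dL}$,
\begin{equation}\label{eq:rsc}
D(\bv)\ge\tfrac12e^{-R\|\bv\|}\big\{\bv\tp\bH\bv-C(R^{-2}+R^2\epsilon)\|\bv\|^2\big\}\quad\text{on }\cC .
\end{equation}

A net argument with $q=CdL$ shows that $|\MM_{-1}\nabla\ell(\bt_\rt)|_*\le C_1\epsilon/2$ with the same probability, if $C_1$ is large. The pilot penalty level is $C_1\epsilon/\sqrt d$. Therefore any $\bv$ at which the penalized objective is no larger than at $\bt_\rt$ satisfies
\[
0\le D(\bv)\le\frac{C_1\epsilon}{2\sqrt d}\big(\sqrt d\|\bv\|+3\|\bv_{(\cA)}\|_1-\|\bv_{(\cA^c)}\|_1\big).
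\]
It follows that $\|\bv\|_1\le5\sqrt d\|\bv\|$ and $D(\bv)\le2C_1\epsilon\|\bv\|$. If also $\|\bv\|\le1$, then \eqref{eq:rsc} with a large fixed $R$ gives $\|\bv\|\le C\epsilon$. The set of such $\bv$ is convex and contains zero, so this bound holds on the whole set. Keeping the $d-1$ largest slopes at most doubles the error, because $s_N\le d$.

Given $\tilde\bt$, the bound on $\hH-\tilde\bH$ follows from Lemma~\ref{lem:bern} and a net argument with $q=CdL$. The bound on $\tilde\bH-\bH$ follows from H\"older's inequality and $|\sigma'(\tilde\eta)-\sigma'(\eta)|\le\sigma(\eta)|\Delta|e^{|\Delta|}$. For IPW we also use that the indicator of the removed set is at most $|\Delta|$. Assumption~\ref{asm:design}(b) gives the last statement.
\end{proof}

\subsection{Reduction to a linear model}

In this subsection we condition on blocks $-1$ and $0$ and assume the event of Lemma~\ref{lem:pilot}. Put $q_0=10dL$, which is at most $n'$.

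\begin{lemma}\label{lem:key}
Fix $S\supseteq S_0$ with $|S\cup\cA|\le3d$. Then
\[
\Y(S)=\hH\bt_\rt+\bxi+\bm B_S+\bm R_S,
\]
where $\bm B_S$ is nonrandom, $|\bm B_S|_*\le C\tau\|\bt_{\rt(S^c)}\|$, and
\[
\|\bu\tp\bm R_S\|_q\le C\tau\sqrt{Kq/n}\,\cN(\bu)\quad\text{for all }\bu\text{ and }2\le q\le q_0 .
\]
\end{lemma}

\begin{proof}
We have $\omega_{k-1}\le8\omega_k$ and $\sum_k\omega_k<1$. Also,
\[
\sum_{h=1}^{k-1}\omega_h\omega_{k-h}=\omega_k\sum_{h=1}^{k-1}\Big(\frac1h+\frac1{k-h}\Big)^2\le7\omega_k .
\]
By induction, with all $k_h\ge1$,
\begin{equation}\label{eq:conv}
\sum_{k_1+\dots+k_j=k}\omega_{k_1}\cdots\omega_{k_j}\le7^{j-1}\omega_k .
\end{equation}

\paragraph{Step 1: the population series.} Define $F_0=\MM(c_0\z)$, $F_1[\bv]=(\hH-\tilde\bH)\bv$, and
\[
F_j[\bv_1,\dots,\bv_j]=-\MM\Big(c_j\z\prod_{h=1}^j\z\tp\bv_h\Big),\qquad 2\le j\le K.
\]
Since the score at $\bt_\rt$ is centered, $F_0=\MM[w\{\sigma(\eta)-\sigma(\tilde\eta)\}\z]$ and $|F_0|_*\le C\epsilon$. For sparse arguments,
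\[
|F_j[\bv_1,\dots,\bv_j]|_*\le\gamma_j\prod_h\|\bv_h\|,\qquad \gamma_1=C\epsilon,\quad \gamma_j=(C\sqrt j)^j\ \ (j\ge2).
\]
The case $j=1$ is Lemma~\ref{lem:pilot}. The other cases follow from \eqref{eq:env}, \eqref{eq:cauchy} and H\"older's inequality, with exponent $2j$ for each $\z\tp\bv_h$. As $\tau\sqrt K\to0$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{j=1}^Kj\gamma_j(7\tau)^{j-1}\le C\epsilon+C\tau\sum_{j\ge2}j^22^{-j}\le C\tau .
\end{equation}

Set $\bg_1=F_0$, $\bv_k=\Q_S\bg_k$, and
\[
\bg_k=\sum_{j=1}^K\ \sum_{k_1+\dots+k_j=k-1}F_j[\bv_{k_1},\dots,\bv_{k_j}],\qquad k\ge2 .
\]
Choose a constant $M_0$ with $\|\bv_1\|\le M_0\epsilon\omega_1$, and note that $M_0\epsilon\le\tau/2$. If $\|\bv_h\|\le M_0\epsilon\omega_h$ for all $h<k$, then \eqref{eq:conv} gives $|\bg_k|_*\le8\Gamma M_0\epsilon\omega_k$. Since $16\kappa\Gamma\le1$, the induction closes. Hence, for all $k$,
\begin{equation}\label{eq:vk}
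\|\bv_k\|\le\tau\omega_k/2,\qquad |\bg_k|_*\le C\epsilon\omega_k .
\end{equation}

Let $P(\bv)=F_0+\sum_{j=1}^KF_j[\bv,\dots,\bv]$. By absolute convergence, $\bar\bv=\sum_k\bv_k$ satisfies $P(\bar\bv)=\sum_k\bg_k$ and $\bar\bv=\Q_SP(\bar\bv)$. Both $\bar\bv$ and $\bd$ are supported on $S\cup\cA$ and have norm at most $\tau$, so
\[
|P(\bar\bv)-P(\bd)|_*\le\Gamma\|\bar\bv-\bd\| .
\]
Taylor's theorem for $\sigma(\tilde\eta+\Delta)$ and \eqref{eq:cauchy} give
\[
|P(\bd)-\hH\bd|_*\le(C\sqrt{K+1}\,\epsilon)^{K+1}\le2^{-K}\le1/n .
\]
The matrix $\Q_S\hH$ fixes every vector supported on $S$, and $\bd_{(S^c)}=\bt_{\rt(S^c)}$. Thus $\|\Q_S\hH\bd-\bd\|\le C\|\bt_{\rt(S^c)}\|$. Combining these bounds,
\[
\|\bar\bv-\bd\|\le2\kappa\Gamma\|\bar\bv-\bd\|+2\kappa/n+C\|\bt_{\rt(S^c)}\| .
\]
We absorb the first term on the right and use \eqref{eq:vk} for the tail of the series. This yields
\begin{equation}\label{eq:pop}
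\Big|\sum_{k=1}^K\bg_k-\hH\bd\Big|_*\le C\tau\|\bt_{\rt(S^c)}\|+C/n .
\end{equation}

\paragraph{Step 2: the projection.} For a random vector $\X$, let $\dn{\X}$ be the supremum of $\sqrt{n'/q}\,\|\bu\tp\X\|_q$ over sparse unit vectors $\bu$ and $2\le q\le q_0$. Let $|I|=k$, and suppose that $\dn{\hat\bg_I-\bg_k}\le M_1\omega_k$ for a fixed constant $M_1$. We claim that
\begin{equation}\label{eq:proj}
\dn{\hat\bv_I-\bv_k}\le C\dn{\hat\bg_I-\bg_k},
\end{equation}
with $C$ not depending on $M_1$.

Put $\X=\Q_S(\hat\bg_I-\bg_k)$, so that $\dn{\X}\le2\kappa\dn{\hat\bg_I-\bg_k}$. A $1/2$-net of the unit sphere on $S$ shows that the $L^{q_0}$ norm of $\|\X\|$ is at most $x:=C\dn{\X}\sqrt{q_0/n'}$. Since $x\le CM_1\epsilon\omega_k$, we have $ex\le\tau\omega_k/2$. By \eqref{eq:vk}, the projection moves $\Q_S\hat\bg_I$ by at most $\|\X\|1(\|\X\|>ex)$. The $q$th moment of this quantity is at most $x^{q_0}(ex)^{q-q_0}$. Its $L^q$ norm is therefore at most
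\[
xe^{1-q_0/q}\le x\sqrt{q/q_0}=C\dn{\X}\sqrt{q/n'},
\]
which proves \eqref{eq:proj}.

\paragraph{Step 3: induction over intervals.} We show that, for a constant $M$ and all intervals with $|I|=k$,
\begin{equation}\label{eq:ind}
\dn{\hat\bv_I-\bv_k}\le M\omega_k\quad(k\ge1),\qquad \dn{\hat\bg_I-\bg_k}\le C(1+M)\tau\omega_k\quad(k\ge2).
\end{equation}
For $k=1$, Lemma~\ref{lem:bern} and \eqref{eq:proj} give the first bound and fix $M$. Now let $k\ge2$, with $i$ and $J$ as in \eqref{eq:rec}, and let $\bu$ be a sparse unit vector. Write $k_h=|J_h|$, and let $U_J^0$ be $U_J$ without the truncations $[\cdot]_{k_h}$. Then
\begin{align*}
\hat\bg_I-\bg_k={}&-(\MM_i-\MM)(U_J\z)+\MM\{(U_J^0-U_J)\z\}\\
&+\sum_j\sum_{J_1,\dots,J_j}\big(F_j[\hat\bv_{J_1},\dots,\hat\bv_{J_j}]-F_j[\bv_{k_1},\dots,\bv_{k_j}]\big),
\end{align*}
where $\MM$ treats the vectors $\hat\bv_{J_h}$ as fixed.

For the first term, condition on the blocks in $J$. We have
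\[
|U_J|\le6a\sum_j\sum_{J_1,\dots,J_j}|\z\tp\hat\bv_{J_1}|\prod_{h\ge2}(\omega_{k_h}/14),\qquad \|\hat\bv_{J_1}\|\le\tau\omega_{k_1}.
\]
By \eqref{eq:conv}, Lemma~\ref{lem:bern} applies to $U_J\z\tp\bu$ with $B=C\tau\sum_j2^{1-j}\omega_{k-1}$. So this term contributes at most $C\tau\omega_k$ to $\dn{\hat\bg_I-\bg_k}$.

For the second term, fix a partition of $J$. Among the ones, the event that some factor is truncated has probability at most $2Ke^{-c/\tau^2}\le n^{-4}$. Apply H\"older's inequality with exponent $4$ for the indicator of this event, $4$ for $e^{|\Delta|}\z\tp\bu$, and $2j$ for each factor. Summing over partitions gives
\[
|\MM\{(U_J^0-U_J)\z\tp\bu\}|\le n^{-1}\sum_{j=1}^K(C\sqrt j\,\tau)^j7^{j-1}\omega_{k-1}\le C\tau\omega_k/n .
\]
This term also contributes at most $C\tau\omega_k$.

For the third term, write each difference as
\[
\sum_{h=1}^jF_j[\hat\bv_{J_1},\dots,\hat\bv_{J_{h-1}},\hat\bv_{J_h}-\bv_{k_h},\bv_{k_{h+1}},\dots,\bv_{k_j}].
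\]
The inner product of the $h$th summand with $\bu$ equals $\tilde\bu\tp(\hat\bv_{J_h}-\bv_{k_h})$, where $\tilde\bu$ is supported on $S$ and
\[
\|\tilde\bu\|\le\gamma_j\tau^{j-1}\prod_{h'\ne h}\omega_{k_{h'}}.
\]
The vector $\tilde\bu$ depends only on the blocks in $J_1,\dots,J_{h-1}$, so it is independent of $\hat\bv_{J_h}$. We apply the induction hypothesis conditionally on $\tilde\bu$. By \eqref{eq:conv} and \eqref{eq:Gamma}, the third term contributes at most $8\Gamma M\omega_k$.

This proves the second bound in \eqref{eq:ind}, with $C$ independent of $k$. The first follows from \eqref{eq:proj} because $\tau\to0$.

\paragraph{Step 4: conclusion.} We have
\[
\MM_*(c_0\z)-\bg_1-\bxi=(\MM_*-\MM)[w\{\sigma(\eta)-\sigma(\tilde\eta)\}\z],\qquad w|\sigma(\eta)-\sigma(\tilde\eta)|\le a|\Delta|.
\]
Lemma~\ref{lem:bern} and \eqref{eq:ind} now give
\[
\dn{\Y(S)-\hH\tilde\bt-\bxi-\textstyle\sum_{k\le K}\bg_k}\le C\tau .
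\]
Split the vector in \eqref{eq:pop} into two multiples of itself, bounded by the two terms on the right. The first is $\bm B_S$. The second can be included in $\bm R_S$, since $\tau\ge n^{-1/4}$.
\end{proof}

We measure the distance from a set $T\ni0$ to $\cA$ by
\[
\cE(T)=\big(\|\bt_{\rt(T^c)}\|^2+4\mu^2|T\setminus\cA|\big)^{1/2}.
\]
If $b_N\ge2\mu$, then $\cE(T)\ge2\mu|T\triangle\cA|^{1/2}$.

\begin{lemma}\label{lem:select}
Suppose that $b_N\ge2\mu$, $C_2\ge40\kappa$, and $C_1$ is large. For any integer $1\le k_0\le d$, the final set in Algorithm~\ref{alg} satisfies $\cE(T)\le\mu\sqrt{k_0}$ with conditional probability at least $1-e^{-k_0L}$.
\end{lemma}

\begin{proof}
Let $\cT=\{T\ni0:|T\setminus\cA|\le d\}$, which contains $S_0$. For $T\in\cT$, put $S=T\cup S_0$ and $k=\max(|T\triangle\cA|,k_0)\le2d$. Define
\[
\bm\zeta=\bxi+\bm R_S,\qquad \be=\Q_{\cA}\bm\zeta,\qquad \bff=\bm\zeta-\hH\be .
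\]
Then $\bff_{(\cA)}=\bm0$. By Lemmas~\ref{lem:bern}--\ref{lem:key} and \eqref{eq:rates}, every sparse unit vector $\bu$ satisfies
\[
\|\bu\tp\be\|_q+\|\bu\tp\bff\|_q\le C\sqrt{q/n},\qquad 2\le q\le q_0,
\]
where, for large $n$, $C$ depends only on $\kappa$.

For a given $k$ there are at most $e^{kL}$ sets $T$ and at most $e^{kL}$ nonempty sets $D$ with $|D|\le k$. Use a net argument with $q=5kL$ and take $C_1$ large. Outside an event of probability at most $\sum_{k\ge k_0}2\cdot5^ke^{-3kL}\le e^{-k_0L}$, we obtain
\[
\max(\|\be_{(D)}\|,\|\bff_{(D)}\|)\le\lambda\sqrt k/4\quad\text{for all }T\in\cT\text{ and }|D|\le k .
\]
Separating the $k$ largest entries gives $\be=\be'+\be''$ with $\|\be'\|\le\lambda\sqrt k/4$ and $\|\be''\|_\infty\le\lambda/4$. The same decomposition holds for $\bff$. The rest of the proof is deterministic.

Put $B=|\bm B_S|_*$. By Lemma~\ref{lem:key}, $B\le C\tau\min\{\cE(T),\|\bd\|\}$, so $B=o(\lambda\sqrt d)$. Let $G=\cA\cup T$. When $\bt$ moves from $\bt_\rt+\be$ to $\bt_\rt+\be+\bv$, the quadratic part of the objective in step 2 of the algorithm changes by $\frac12\bv\tp\hH\bv-\bv\tp(\bff+\bm B_S)$. The penalty increases by at least $\lambda\|\bv_{(G^c)}\|_1-\lambda\sqrt k\|\bv\|$. Moreover,
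\[
|\bv\tp\bff|\le\tfrac12\lambda\sqrt k\|\bv\|+\tfrac14\lambda\|\bv_{(G^c)}\|_1,\qquad
|\bv\tp\bm B_S|\le3B\|\bv\|+\tfrac14\lambda\|\bv_{(G^c)}\|_1 .
\]
The total change is therefore at least
\[
\tfrac12\bv\tp\hH\bv+\tfrac12\lambda\|\bv_{(G^c)}\|_1-\big(\tfrac32\lambda\sqrt k+3B\big)\|\bv\| .
\]
The matrix $\hH$ is positive semidefinite, and the last coefficient is at most $3\lambda\sqrt d$. If the change is not positive, it follows first that $\|\bv\|_1\le8\sqrt d\|\bv\|$, and then that $\|\bv\|\le6\kappa\lambda\sqrt k+12\kappa B$. Thus minimizers exist, and each one satisfies
\[
\|\check\bt-\bt_\rt-\be''\|\le7\kappa\lambda\sqrt k+12\kappa B .
\]

Let $T'$ be the updated set. The $j$th entry of $\check\bt-\bt_\rt-\be''$ exceeds $\mu$ in absolute value when $j\in T'\setminus\cA$. When $j\in\cA\setminus T'$, its absolute value is at least $|\theta_{\rt(j)}|-5\mu/4\ge3|\theta_{\rt(j)}|/8$. Hence
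\[
\cE(T')\le\tfrac83(7\kappa\lambda\sqrt k+12\kappa B)\le\tfrac12\mu\sqrt k+32\kappa B .
\]
This has two consequences. First, $\cE(T')\le\mu\sqrt d$, so $T'\in\cT$. Second, since $32\kappa B\le\cE(T)/4$ and $\mu\sqrt k\le\max\{\cE(T)/2,\mu\sqrt{k_0}\}$,
\[
\cE(T')\le\max\{\cE(T)/2,\ \mu\sqrt{k_0}\}.
\]
The lemma follows because $2^{K-1}\ge\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Selection consistency.} By Lemma~\ref{lem:pilot} and Lemma~\ref{lem:select} with $k_0=1$, we have $\cE(T)\le\mu$ with probability tending to one. This forces $T=\cA$.

\paragraph{Asymptotic normality.} For $S=\cA\cup S_0$ we have $\bm B_S=\bm0$. So, on the event $T=\cA$,
\[
\hat\bt-\bt_\rt=\Q_{\cA}(\bxi+\bm R_S).
\]
Lemma~\ref{lem:pilot} shows that $\hH_{(\cA)}^{-1}-\bH_{(\cA)}^{-1}$ has operator norm at most $C\epsilon$. Consequently, with probability tending to one,
\begin{equation}\label{eq:lin}
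\hat\bt_{(\cA)}-\bt_{\rt(\cA)}=\bH_{(\cA)}^{-1}\bxi_{(\cA)}+\bm r .
\end{equation}
Given blocks $-1$ and $0$, on the event of Lemma~\ref{lem:pilot}, the remainder satisfies $\E(\bu\tp\bm r)^2\le C\tau^2K/n=o(1/n)$ for every unit vector $\bu$. In particular, $\|\bm r\|=o_P(\sqrt{s_N/n})$.

In \eqref{eq:lin} we may take $\bxi$ with the original weights. It is then a centered i.i.d.\ sum with variance $\bS/(Kn')$. Since $\bH\le\bS\le(1+\kappa)\bH$, the eigenvalues of $\V$ lie between two positive constants. The variable $\sqrt n\,\be_N\tp\V^{-1/2}\bH_{(\cA)}^{-1}\bxi_{(\cA)}$ has variance tending to one. By Lemma~\ref{lem:bern}, the third absolute moments of its summands add up to $O(n^{-1/2})$. Lyapunov's theorem completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

\paragraph{Part 1.} Let $b$ be the added coefficient, so that $b\to0$. The Kullback--Leibler divergence of the $j$th model from the original one is at most
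\[
\tfrac12Nb^2\E\{p(\x)e^{b|x_{(j)}|}x_{(j)}^2\}\le Cnb^2 .
\]
By Fano's inequality, the average error probability is at least $1-(Cnb^2+\log2)/\log|\cA^c|$. This exceeds $1/2$ when $c$ is small.

\paragraph{Part 2.} Put $b=n^{-1/2}\log n$. Among the ones, the covariates are independent signs with mean $\tanh b$, and
\[
\alpha_\rt=\log\{n/(N-n)\}-p_N\log\cosh b .
\]
We have $p_Nb^2\log N\to0$ and $p_Nb=o(\log N)$. Thus $\bH$ tends to the identity in operator norm, and Assumptions~\ref{asm:design} and~\ref{asm:dim} hold with $d=p_N+1$ and $L=\log(p_N+1)$. Hoeffding's inequality also gives $\max_{i\le N}|\x_i\tp\bb_\rt|=o_P(1)$, which yields the entrywise boundedness mentioned after the proposition.

Let $N_1^*$ and $N_0^*$ be the numbers of ones and zeros, and let $\bar\x$ be the covariate mean among the ones. With probability tending to one, $\|\bar\x\|_\infty\le2b$. Define $\bt^*=(\alpha^*,\bb^{*\mathrm T})\tp$ by
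\[
\tanh\beta^*_{(j)}=\bar x_{(j)},\qquad \alpha^*=\log(N_1^*/N_0^*)-\sum_j\log\cosh\beta^*_{(j)} .
\]
On the ball $\|\bt-\bt^*\|_1\le1$ we have $e^{\z\tp\bt}=N^{-1+o(1)}$, uniformly in $\x$.

Condition on the responses and on the covariates of the ones. The matrix $\sum_{y_i=0}e^{\z_i\tp\bt^*}\z_i^{\otimes2}$ has mean $N_1^*\bm G$, where $\bm G$ is the second-moment matrix of $\z$ for independent signs with mean $\bar\x$. By Hoeffding's inequality, it is within $N^{-1/2+o(1)}$ of this mean with probability tending to one. The first column of $N_1^*\bm G$ is $\sum_{y_i=1}\z_i$, and $\bm G$ tends to the identity. Replacing the exponential by $\sigma$ or $\sigma'$, and adding the corresponding terms for the ones, changes the sum by at most $N^{-1+o(1)}$.

It follows that the score at $\bt^*$ has norm $o_P(1)$. It also follows that, with probability tending to one, the Hessian of the total loss is at least $n/4$ times the identity on the ball. The penalty has Lipschitz constant $\sqrt{p_N}/(nb)=o(1)$. By convexity, both estimators lie within $O_P(1/n)$ of $\bt^*$.

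Finally, $\log\cosh(\tanh^{-1}u)=u^2/2+O(u^4)$ and $p_Nb^4=o(n^{-1/2})$. Hence
\[
\alpha^*-\alpha_\rt=-\tfrac12\sum_j(\bar x_{(j)}^2-\tanh^2b)+O_P(n^{-1/2}).
\]
Given $N_1^*$, the sum has mean $p_N(1-\tanh^2b)/N_1^*$ and variance $O_P(p_Nb^2/n)=o_P(1/n)$. The claim follows because $p_N\gg\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:pred}}

All vectors and matrices in this proof are restricted to $\cA$. Put $r=\sqrt{s_N/n}$.

\paragraph{Linear expansion.} We claim that $\|\hat\bt-\bt_\rt-\bv^*\|=o_P(r)$, where $\bv^*=\bH^{-1}\bxi$. In case (a) this follows from \eqref{eq:lin}. In case (b), let $\MM_*$ denote the sum over the whole subsample divided by $n$, and define $\bxi$ and $D$ with this average and the original weights. Then $\|\bv^*\|=O_P(r)$. The proof of \eqref{eq:rsc} applies unchanged. Letting $R\to\infty$ after $n\to\infty$ gives
\[
D(\bv)\ge\tfrac12\bv\tp\bH\bv-o_P(r^2)\quad\text{uniformly on }\|\bv-\bv^*\|\le r.
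\]
In the other direction,
\[
D(\bv^*)\le\tfrac12\MM_*\{\phi(\z\tp\bv^*)^2\}+\MM_*\{\phi|\z\tp\bv^*|^3e^{|\z\tp\bv^*|}\}.
\]
A net argument shows that the first term is $\frac12\bv^{*\mathrm T}\bH\bv^*+o_P(r^2)$.

For the second term, let $\bv^{(i)}$ be $\bv^*$ with the $i$th summand deleted. Since $\sum_i\E\|\bv^*-\bv^{(i)}\|^2\le Cr^2$, we have $\max_i\|\bv^{(i)}\|=O_P(r)$. Also,
\[
|\z_i\tp\bv^*|\le|\z_i\tp\bv^{(i)}|+C\|\z_i\|^2/n,
\]
and $\bv^{(i)}$ is independent of observation $i$. Fix $M$ and suppose that $\|\bv^{(i)}\|\le Mr$. Under $\E_1$, the two terms on the right have sub-Gaussian norm $O(Mr)$ and sub-exponential norm $O(r^2)$, respectively. So the cubic term, restricted to the event $\max_i\|\bv^{(i)}\|\le Mr$, has expectation $O(r^3)$. It is therefore $o_P(r^2)$.

The penalty divided by $n$ varies by $o_P(r^2)$ on the ball $\|\bv-\bv^*\|\le r$. On this ball, the normalized objective at $\bt_\rt+\bv$ thus exceeds its value at $\bt_\rt+\bv^*$ by at least
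\[
\tfrac12(\bv-\bv^*)\tp\bH(\bv-\bv^*)-o_P(r^2).
\]
Convexity and selection consistency prove the claim.

\paragraph{Prediction error.} For $g\ge0$, the Cauchy--Schwarz inequality gives
\[
\bar p^{-2}\E(p^2g)=\E_1(pg/\bar p)\le(\kappa\E_1g^2)^{1/2}.
\]
In particular, $\bO$ is bounded. Since $|\sigma(u+h)-\sigma(u)-\sigma'(u)h|\le\sigma(u)h^2e^{|h|}$, we also have, for $\|\bv\|\le1$,
\begin{equation}\label{eq:mspe}
\big|\mathrm{MSPE}(\bt_\rt+\bv)^{1/2}/\bar p-\|\bO^{1/2}\bv\|\big|\le C\|\bv\|^2 .
\end{equation}
For a unit vector $\bu$, the inequalities of Jensen and H\"older give
\[
\bu\tp\bO\bu\ge[\E_1\{(1-p)|\z\tp\bu|\}]^2\ge\frac{[\E_1\{(1-p)(\z\tp\bu)^2\}]^3}{\E_1(\z\tp\bu)^4}\ge c .
\]
Hence $\tr(\bO\V)\asymp s_N$.

The vector $\X=\sqrt n\,\bO^{1/2}\bv^*$ is a sum of independent centered vectors $\X_i$. Its covariance is $\bm G=\{1+o(1)\}\bO^{1/2}\V\bO^{1/2}$, and
\[
\mathrm{Var}(\|\X\|^2)\le\sum_i\E\|\X_i\|^4+2\tr(\bm G^2)\le C(s_N^2/n+s_N)=o(s_N^2).
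\]
So $\|\X\|^2/\tr(\bO\V)\to1$ in probability. Together with the linear expansion and \eqref{eq:mspe}, this proves the limit.

\paragraph{Optimal function.} For IPW, $h=\|\bO^{1/2}\bH^{-1}\z\|$ does not depend on $\pi$, and
\[
\bar p\tr(\bO\V)=\E\{p(1-p)^2h^2\}+\E\{(1-p)p^2h^2/\pi\}.
\]
At each $\x$, the function \eqref{eq:popt} minimizes $p^2h^2/\pi+\pi/\nu^2$ over $[p/\kappa,1]$. Multiply by $1-p$ and take expectations. Since $N\E\{(1-p)\pi\}$ is the expected number of retained zeros, the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Let $q_{\bt}(\x)=\pi+(1-\pi)\sigma(\z\tp\bt)$ be the probability of being sampled given $\x$. Tilt the reference distribution of $\x$ by $q_{\bt_\circ}/q_{\bt}$, which is integrable because it is at most $e^{|\z\tp(\bt-\bt_\circ)|}$. This gives a model with parameter $\bt$ and the required distribution of sampled covariates.

Every model in $\cP$ has $\cA\supseteq\cA_\circ$, and so $\|\bt_\rt-\bt_\circ\|\le R_0b\sqrt s\to0$. Its covariate distribution among the ones has a density, relative to that of the reference model, between $\{1+o(1)\}e^{\pm|\z\tp(\bt_\rt-\bt_\circ)|}$. By H\"older's inequality, Assumption~\ref{asm:design} holds uniformly on $\cP$ with a larger $\kappa$. For the same reason, $n$ and the quadratic form of $\bH$ on $\cC$ change only by factors $1+o(1)$. Note also that $\Psi=\Psi(\pi)\asymp1$, $s\to\infty$ and $t=nb^2\to\infty$.

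\paragraph{Upper bound.} Take any sequence of models in $\cP$. The choice of $L$ gives $\log p_N\ll L\ll t$, so Assumption~\ref{asm:dim} holds and $\mu=o(b)$. Put $k_0=\lceil t/(\Psi L)\rceil=O(\sqrt s)$. By Lemmas~\ref{lem:pilot} and~\ref{lem:select}, outside an event of probability $Ce^{-t/\Psi}$, the final set satisfies
\begin{equation}\label{eq:near}
|T\triangle\cA|\le k_0,\qquad \|\bt_{\rt(T^c)}\|\le Cb,\qquad \|\bt_{\rt(T^c)}\|_1\le\|\bt_{\rt(T^c)}\|^2/b\le Cb .
\end{equation}
There are at most $(p_N+1)^{k_0+1}=e^{o(t)}$ pairs $(T,j)$ with $T\ni0$ satisfying \eqref{eq:near}. It therefore suffices to bound the probability of misclassifying $j$ for one fixed pair. We condition on blocks $-1$ and $0$, on the event of Lemma~\ref{lem:pilot}. Then $\bu=\bu_j$ is nonrandom.

Wherever the objective in \eqref{eq:node} is not positive,
\[
\tfrac12\bu\tp\hH\bu+s^{-1/4}\|\bu_{(T^c)}\|_1\le\|\bu\| .
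\]
This implies $\bu\in\cC$, $\|\bu\|\le C$ and $\|\bu_{(T^c)}\|_1\le Cs^{1/4}$. In particular, a minimizer exists. Let $\bm\iota_j$ be the $j$th coordinate vector. The optimality conditions give
\begin{equation}\label{eq:kkt}
(\hH\bu-\bm\iota_j)_{(T)}=\bm0,\qquad \|\hH\bu-\bm\iota_j\|_\infty\le s^{-1/4},\qquad \bu\tp\hH\bu\le u_{(j)} .
\end{equation}

We approximate $\bu$ by a vector $\bu'$ supported on a set of at most $s$ indices that includes $0$ and $j$, leaving those two entries unchanged. First delete the other entries outside $T$ of magnitude less than $s^{-1/2}$. They have squared norm at most $Cs^{-1/4}$, and at most $s+o(s)$ entries remain. If necessary, delete the $o(s)$ smallest of the remaining entries, which have norm $o(1)$. Then $\cN(\bu-\bu')=o(1)$. For $j\notin\cA_\circ$, Lemma~\ref{lem:pilot}, \eqref{eq:kkt} and the Cauchy--Schwarz inequality give
\[
\bu\tp\bH\bu\le u'_{(j)}+o(1)\le(\Psi\,\bu'^{\mathrm T}\bH\bu')^{1/2}+o(1)=(\Psi\,\bu\tp\bH\bu)^{1/2}+o(1).
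\]
Thus $\bu\tp\bH\bu\le\Psi+o(1)$ for such $j$, while $\bu\tp\bH\bu\le C$ for every $j$.

With $S=T\cup S_0$, Lemma~\ref{lem:key} gives
\[
\bu\tp\Y(S)-\theta_{\rt(j)}=\bu\tp\bxi+(\hH\bu-\bm\iota_j)\tp\bt_\rt+\bu\tp\bm B_S+\bu\tp\bm R_S .
\]
By \eqref{eq:near} and \eqref{eq:kkt}, the second term is $O(s^{-1/4}b)$ and the third is $O(\tau b)$. Taking $q=k_0L$ shows that the fourth is $O(\tau\sqrt Kb)=o(b)$ outside an event of probability $e^{-t/\Psi}$.

For the first term, we use $\bS=\bH$ and the moment bound of Lemma~\ref{lem:bern}. For small $|\vartheta|$ they give
\[
\log\E\exp(\vartheta Kn'\bu\tp\bxi)\le Kn'\big(\tfrac12\vartheta^2\bu\tp\bH\bu+C|\vartheta|^3\big).
\]
An index $j\notin\cA_\circ$ can now be misclassified only if $|\bu\tp\bxi|\ge b/2-o(b)$. Chernoff's bound with $\vartheta=\pm b/(2\Psi)$ shows that this has probability at most $\exp[-\{1-o(1)\}t/(8\Psi)]$. For $j\in\cA_\circ\setminus\{0\}$, misclassification requires $|\bu\tp\bxi|\ge Mb$ for an arbitrarily large constant $M$, and the same bound follows. A union bound over the $e^{o(t)}$ pairs completes this part.

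\paragraph{Lower bound.} Let $(S,j)$ attain \eqref{eq:Psi}. Enlarging $S$ cannot decrease $(\bH_{(S)}^{-1})_{jj}$, so we may take $|S|=s$. Let $\bv$ be the $j$th column of $\bH_{(S)}^{-1}$ divided by $\Psi$ and padded with zeros. Then $v_{(j)}=1$, $\bv\tp\bH\bv=1/\Psi$ and $\|\bv\|\le C_\kappa$, where $C_\kappa$ depends only on $\kappa$.

Remove from $S$ the $|\cA_\circ|=o(s)$ indices, other than $0$ and $j$, at which $\bv$ is smallest in magnitude, and set those entries to zero. Now $|S\cup\cA_\circ|\le s$ and $\bv\tp\bH\bv=1/\Psi+o(1)$. Obtain $\bt^0$ from $\bt_\circ$ by setting the entries in $S\setminus(\cA_\circ\cup\{j\})$ to $R_0b/2$, and put $\bt^1=\bt^0+b\bv$. If $R_0\ge2(C_\kappa+1)$, both parameters define models in $\cP$. Their active sets differ at $j$.

Let $P^0$, $P^1$ and $P^{1/2}$ be the distributions of the subsample at $\bt^0$, $\bt^1$ and their midpoint, all with the same distribution of sampled covariates. Write $\Lambda^h=\log(dP^h/dP^{1/2})$ for $h=0,1$. Each $\Lambda^h$ is a sum of conditional logistic log-likelihood ratios for the parameter shift $\pm b\bv/2$. Under $P^{1/2}$, Taylor's formula and Assumption~\ref{asm:design}(a) give
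\[
\E\Lambda^h=-\{1+o(1)\}\frac n2\Big(\frac b2\Big)^2\bv\tp\bH\bv=-\{1+o(1)\}\frac{t}{8\Psi},\qquad \mathrm{Var}(\Lambda^h)=O(t).
\]
By Chebyshev's inequality, both $\Lambda^0$ and $\Lambda^1$ are within $t^{2/3}$ of their means with probability at least $1/2$. For any selector, the sum of the two error probabilities is therefore at least
\[
\int\min(dP^0,dP^1)=\int e^{\min(\Lambda^0,\Lambda^1)}\,dP^{1/2}\ge\exp\Big[-\{1+o(1)\}\frac t{8\Psi}\Big].
\]
This proves the lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:sopt}}

\paragraph{Part 1.} The matrix $\bH(\pi)=\E_1\{\z^{\otimes2}\pi/(\pi+o)\}$ is concave in $\pi$. For admissible $\pi$ it is at least $\bH(1)/(1+\kappa)$, so the submatrices in \eqref{eq:Psi} are invertible. Each function
\[
f_{S,j}(\pi)=(\bH_{(S)}^{-1})_{jj}=\sup_{\bu}\{2u_{(j)}-\bu\tp\bH_{(S)}(\pi)\bu\}
\]
is convex, and it is continuous in $L^2$ by dominated convergence. The admissible set is closed, bounded and convex in $L^2$, and hence weakly compact. A minimizer therefore exists. An admissible function with a smaller $\Psi$ and no more zeros would have a smaller value of the functional, which proves the optimality claim.

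The functional is a maximum of finitely many convex functions. By the minimax theorem, $\pi$ minimizes it if and only if $\pi$ minimizes
\[
\sum_{S,j}\varsigma_{S,j}f_{S,j}(\pi)+\nu^{-2}\E\{(1-p)\pi\}/\bar p
\]
for some probability weights on the pairs attaining $\Psi(\pi)$. The derivative of this convex functional at $\pi$, in the direction of another admissible function $\pi'$, is
\[
\bar p^{-1}\E\Big[(1-p)\Big\{\frac1{\nu^2}-\frac{o^2g^2}{(\pi+o)^2}\Big\}(\pi'-\pi)\Big].
\]
The expression in braces has the sign of $\pi-o\cdot(\nu g-1)$. So the derivative is nonnegative for all admissible $\pi'$ exactly when \eqref{eq:sopt} holds.

\paragraph{Part 2.} Put $u=\pi/o$. The budget condition is $\E_1u\le1/c$. Under $\E_1$, the variables outside $\cA_\circ$ are still independent, with unit variances and bounded fourth moments, and their number diverges. The average of their squares therefore tends to one in mean. Since $(\bH_{(S)}^{-1})_{jj}\ge1/H_{jj}$, Jensen's inequality gives, uniformly in $\pi$,
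\[
\frac1{\Psi(\pi)}\le\frac1{|\cA_\circ^c|}\sum_{j\notin\cA_\circ}H_{jj}=\E_1\Big(\frac u{1+u}\Big)+o(1)\le\frac1{1+c}+o(1).
\]
If $\pi$ depends only on $\z_{(\cA_\circ)}$, then $\bH$ is block diagonal, and its block outside $\cA_\circ$ is $\E_1\{u/(1+u)\}$ times the identity. In that case $1/\Psi(\pi)=\E_1\{u/(1+u)\}$. For $\pi=\min(1,o/c)$ we have $u\le1/c$, with equality unless $p(\x)>c/(1+c)$. Among the ones, this event has probability tending to zero, because $\E_1p(\x)\to0$. \qed

\begin{thebibliography}{99}

\bibitem[Boucheron et al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Chang and Kuchibhotla(2026)]{chang2026}
Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem[Fithian and Hastie(2014)]{fithian2014}
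Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. \emph{Annals of Statistics} \textbf{42}, 1693--1724.

\bibitem[Fu and Ning(2026)]{fu2026}
Fu, L. and Ning, Y. (2026). Active estimation and inference for logistic regression with imbalanced data. arXiv:2612.39416.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} \textbf{15}, 2869--2909.

\bibitem[Jordan et al.(2019)]{jordan2019}
Jordan, M.~I., Lee, J.~D., and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{Journal of the American Statistical Association} \textbf{114}, 668--681.

\bibitem[Koltchinskii and Li(2023)]{kolt2023}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

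\bibitem[Kong and Valiant(2018)]{kong2018}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} \textbf{31}.

\bibitem[Lee et al.(2024)]{lee2024}
Lee, J., Chae, M., and Martin, R. (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

\bibitem[Lin et al.(2024)]{lin2024}
Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M.~J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\bibitem[Loh and Wainwright(2017)]{loh2017}
Loh, P.-L. and Wainwright, M.~J. (2017). Support recovery without incoherence: A case for nonconvex regularization. \emph{Annals of Statistics} \textbf{45}, 2455--2482.

\bibitem[Negahban et al.(2012)]{negahban2012}
Negahban, S.~N., Ravikumar, P., Wainwright, M.~J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statistical Science} \textbf{27}, 538--557.

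\bibitem[Neykov et al.(2016)]{neykov2016}
Neykov, M., Liu, J.~S., and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{Journal of Machine Learning Research} \textbf{17}. arXiv:1511.08102.

\bibitem[Portnoy(1988)]{portnoy1988}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics} \textbf{16}, 356--366.

\bibitem[Wang(2020)]{wang2020}
Wang, H. (2020). Logistic regression for massive data with rare events. \emph{International Conference on Machine Learning}, 9829--9836.

\bibitem[Wang et al.(2021)]{wang2021}
Wang, H., Zhang, A., and Wang, C. (2021). Nonuniform negative sampling and log odds correction with rare events data. \emph{Advances in Neural Information Processing Systems} \textbf{34}.

\bibitem[Wang et al.(2026)]{source}
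Wang, J., Wang, H., Zhang, Q., and Zhang, H.~H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.

\bibitem[Zhang and Zhang(2014)]{zz2014}
Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B} \textbf{76}, 217--242.

\bibitem[Zhang(2013)]{zhang2013}
Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} \textbf{19}, 2277--2293.

\bibitem[Zou(2006)]{zou2006}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} \textbf{101}, 1418--1429.

\end{thebibliography}
\end{document}
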